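# A Short Proof of Concentration for Online Active Learning with Strong and Weak Annotators

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the concentration inequality of Malagò, Cesa-Bianchi and Renders for regularized least squares trained on an adaptive mix of strong and weak binary labels. As printed, the inequality is false, because a square root is missing from its bias term. We restore the square root, normalize the determinant, and give a short self-contained proof, which also lowers the constant in the noise term from 8 to 2. The assumptions are those of the original analysis: a linear label model, instances in the unit ball, and queries decided before the current labels are seen. The proof rests on one observation: the squared self-normalized noise is an affine function of the latest label. No mixture of martingales, Gaussian integral, or regret bound is needed.

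## 1 Introduction

A selective sampler decides which labels to buy by looking at the labels it has already bought. Its training points therefore depend on the noise, and deviation bounds for a fixed design do not apply. When some labels come from a cheap and unreliable annotator, the estimator is also biased.

Malagò, Cesa-Bianchi and Renders [9] bound both effects in their main result, Equation (8) of their paper. They split the error of regularized least squares into noise and bias. For the noise they invoke the self-normalized inequality of [1], which carries all the probabilistic difficulty. In this paper we prove the whole bound from first principles.

The statement first needs a repair. Its bias term has an eigenvalue factor with exponent $-1$, and a one-dimensional example refutes every exponent below $-1/2$. We prove the inequality with exponent $-1/2$, in the label model of [9], for instances in the unit ball and arbitrary query rules that do not see the current labels. If the regularization parameter satisfies $\lambda\ge1$ (the algorithm of [9] uses $\lambda=1$), this is the only change needed in the inequality. For $\lambda<1$ the determinant must also be normalized.

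The idea is to expand the squared self-normalized noise in the label itself, and not in the centered residual. The square of a binary label is one, so the random quadratic term disappears. One application of Hoeffding's lemma and one nonnegative square then produce the required supermartingale.

Several proofs of the noise bound are known. The standard one [1] uses the method of mixtures [5]. It builds a supermartingale for every vector of $\mathbb R^d$, averages them under a Gaussian prior, and evaluates the resulting integral. A PAC-Bayesian version appears in [13]. The work [3] combines a regret bound for online regression with a separate exponential supermartingale. Recursions for the quadratic form, followed by scalar martingale inequalities, are used in [4, 12] at the price of extra logarithmic factors. Supermartingales are verified one step at a time in [10], through an inequality of Pinelis, and in [7], through an interpolation argument, and both works obtain Bennett-type bounds.

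Our argument is closest to [3] and [10]. Measuring the past in the already updated metric is the device behind the Vovk–Azoury–Warmuth forecaster [2, 11]. The quantities $h_t$ below also appear in [10], and their comparison with a determinant goes back at least to [8]. What we add is the expansion in the label, which reduces the probabilistic argument to a three-line computation. It relies on the labels being binary, as they are in [9], and we do not reprove the bound of [1] for general sub-Gaussian noise.

Section 2 fixes the protocol, and Section 3 recalls the estimator and the printed inequality. The complete proof is in Section 4. Section 5 shows that the repair is necessary.

## 2 Online Learning from Two Annotators

At each time $t=1,2,\ldots$ the learner receives an instance $\boldsymbol x_t\in\mathbb R^d$ with $\|\boldsymbol x_t\|\le1$. This normalization is used implicitly in [9], where the norm of a Gram matrix is bounded by its number of points. The learner sets $Z_t=1$ if it asks for a label, and $Z_t=0$ otherwise. It sets $W_t=1$ if it trains on the weak label $Y_t^w\in\{-1,+1\}$. It sets $W_t=0$ if it trains on the strong label $Y_t^s\in\{-1,+1\}$ or makes no query. We write $Y_t=Y_t^w$ if $W_t=1$, and $Y_t=Y_t^s$ otherwise.

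Let $(\mathcal F_t)_{t\ge0}$ be a filtration such that $\boldsymbol x_t,Z_t,W_t$ are $\mathcal F_{t-1}$-measurable and $Y_t$ is $\mathcal F_t$-measurable. Nothing else is required of the instances or of the decisions. In particular, $Z_t$ and $W_t$ may come from the relevance and disagreement classifiers of [9].

The label model is specified by a vector $\boldsymbol u\in\mathbb R^d$, a rate $0\le p<1/2$, and a region $\widetilde\Omega\subseteq\mathbb R^d$. Given $\mathcal F_{t-1}$, the strong label has mean $\Delta_t=\boldsymbol u^\top\boldsymbol x_t\in[-1,1]$. The weak label has mean $(1-2p)\Delta_t$ on $\widetilde\Omega$, and mean $\Delta_t$ elsewhere. Hence

$$
\mu_t:=\mathbb E[Y_t\mid\mathcal F_{t-1}]=(1-2pJ_t)\Delta_t,
\qquad
J_t=Z_tW_t\,\mathbb 1\{\boldsymbol x_t\in\widetilde\Omega\}.
\tag{1}
$$

We let $\widetilde N_t=\sum_{i\le t}J_i$ be the number of perturbed labels used for training. This is the verbal definition in [9]. The formula that accompanies it there has $1-W_t$ in place of $W_t$.

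## 3 The Selective Sampling Estimator

Fix $\lambda>0$ and put $\boldsymbol z_t=Z_t\boldsymbol x_t$. The estimator analyzed in [9] is unweighted regularized least squares on the queried points:

$$
A_t=\lambda I+\sum_{i\le t}\boldsymbol z_i\boldsymbol z_i^\top,
\qquad
\boldsymbol w_{t+1}=A_t^{-1}\sum_{i\le t}Y_i\boldsymbol z_i,
\qquad
\widehat\Delta_t=\boldsymbol w_t^\top\boldsymbol x_t .
$$

We write $|A|$ for the determinant and $\|\boldsymbol x\|_A^2=\boldsymbol x^\top A\boldsymbol x$. Equation (8) of [9] asserts that, with probability at least $1-\delta$,

$$
|\widehat\Delta_t-\Delta_t|\le\|\boldsymbol x_t\|_{A_{t-1}^{-1}}
\left(\sqrt{8\ln\frac{|A_{t-1}|^{1/2}}{\delta}}
+\|\boldsymbol u\|\left(\sqrt\lambda+\frac{2p\widetilde N_{t-1}}{(\lambda_{\min}(A_{t-1})+\lambda)^{\alpha}}\right)\right)
\tag{2}
$$

with $\alpha=1$. This value comes from bounding a norm $\|\boldsymbol y\|_{A^{-1}}$ by $\|\boldsymbol y\|\,\|A^{-1}\|$. The valid bound is $\|\boldsymbol y\|\,\|A^{-1}\|^{1/2}$, so our target is $\alpha=1/2$.

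## 4 Analysis of the Mixed Model

By (1), the error splits into noise and bias as in [9]:

$$
A_t(\boldsymbol w_{t+1}-\boldsymbol u)=\boldsymbol s_t-B_t\boldsymbol u,
\qquad
\boldsymbol s_t=\sum_{i\le t}(Y_i-\mu_i)\boldsymbol z_i,
\qquad
B_t=\lambda I+2p\sum_{i\le t}J_i\boldsymbol x_i\boldsymbol x_i^\top .
\tag{3}
$$

**The noise.** We use Hoeffding's lemma [6] for a variable $Y\in\{-1,+1\}$ with mean $\mu$:

$$
f(a):=\ln\mathbb E\,e^{aY}\le a\mu+a^2/2\qquad\text{for all }a\in\mathbb R.
\tag{4}
$$

It holds because $f(0)=0$, $f'(0)=\mu$ and $f''=1-(f')^2\le1$.

Let $Q_t=\|\boldsymbol s_t\|^2_{A_t^{-1}}$ and $h_t=\|\boldsymbol z_t\|^2_{A_t^{-1}}$. Fix $t\ge 1$ and set $\boldsymbol v=A_t^{-1}(\boldsymbol s_{t-1}-\mu_t\boldsymbol z_t)$ and $a=\boldsymbol v^\top\boldsymbol z_t$, so that

$$
\boldsymbol s_{t-1}=A_t\boldsymbol v+\mu_t\boldsymbol z_t,
\qquad
\boldsymbol s_t=A_t\boldsymbol v+Y_t\boldsymbol z_t .
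$$

Since $Y_t^2=1$, we get

$$
Q_t=\boldsymbol v^\top A_t\boldsymbol v+2aY_t+h_t,
$$

where everything on the right except $Y_t$ is $\mathcal F_{t-1}$-measurable. Therefore

$$
\begin{aligned}
2\ln\mathbb E\big[e^{Q_t/2}\mid\mathcal F_{t-1}\big]
&\le \boldsymbol v^\top A_t\boldsymbol v+2a\mu_t+a^2+h_t\\
&=2\boldsymbol v^\top\boldsymbol s_{t-1}-\boldsymbol v^\top A_{t-1}\boldsymbol v+h_t\\
&\le Q_{t-1}+h_t .
\end{aligned}
\tag{5}
$$

The first line is (4). The second uses $\boldsymbol v^\top\boldsymbol s_{t-1}=\boldsymbol v^\top A_t\boldsymbol v+a\mu_t$ and $\boldsymbol v^\top A_{t-1}\boldsymbol v=\boldsymbol v^\top A_t\boldsymbol v-a^2$. The third is $\|\boldsymbol s_{t-1}-A_{t-1}\boldsymbol v\|^2_{A_{t-1}^{-1}}\ge0$.

The matrix $A_t^{-1}\boldsymbol z_t\boldsymbol z_t^\top$ has rank at most one and trace $h_t$, so

$$
|A_{t-1}|/|A_t|=\big|I-A_t^{-1}\boldsymbol z_t\boldsymbol z_t^\top\big|=1-h_t\le e^{-h_t}.
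$$

Together with (5), this shows that $M_t=e^{Q_t/2}\lambda^{d/2}|A_t|^{-1/2}$ is a nonnegative supermartingale with $M_0=1$. If $\tau$ is the first time it exceeds $1/\delta$, then $\mathbb P(\tau\le n)\le\delta\,\mathbb E M_{\tau\wedge n}\le\delta$ for every $n$ (Ville's inequality). Thus, with probability at least $1-\delta$,

$$
\|\boldsymbol s_t\|^2_{A_t^{-1}}\le2\ln\frac{|A_t|^{1/2}}{\lambda^{d/2}\delta}
\qquad\text{for all }t\ge0 .
\tag{6}
$$

**The bias.** Let $b=2p\widetilde N_t$, so that $\|B_t\|\le\lambda+b$. We have $A_t^{-1}\preceq I/\lambda_{\min}(A_t)$, and also $A_t^{-1}\preceq B_t^{-1}$ because $2pJ_i\le Z_i$. These bound $\|B_t\boldsymbol u\|^2_{A_t^{-1}}$ by $(\lambda+b)^2\|\boldsymbol u\|^2/\lambda_{\min}(A_t)$ and by $(\lambda+b)\|\boldsymbol u\|^2$, respectively. With $m=\max\{\lambda_{\min}(A_t),\lambda+b\}$ we obtain

$$
\|B_t\boldsymbol u\|_{A_t^{-1}}
\le\|\boldsymbol u\|\frac{\lambda+b}{\sqrt m}
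\le\|\boldsymbol u\|\left(\sqrt\lambda+\frac{b}{\sqrt m+\sqrt\lambda}\right)
\le\|\boldsymbol u\|\left(\sqrt\lambda+\frac{b}{\sqrt{\lambda_{\min}(A_t)+\lambda}}\right).
\tag{7}
$$

After clearing denominators, the middle inequality is just $\lambda+b\le m$.

Finally, (3) and the Cauchy–Schwarz inequality give

$$
|\widehat\Delta_t-\Delta_t|\le\|\boldsymbol x_t\|_{A_{t-1}^{-1}}\Big(\|\boldsymbol s_{t-1}\|_{A_{t-1}^{-1}}+\|B_{t-1}\boldsymbol u\|_{A_{t-1}^{-1}}\Big).
$$

Substituting (6) and (7) completes the proof of the following result.

**Theorem 1.** *In the model of Section 2, let $\lambda>0$ and $0<\delta<1$. With probability at least $1-\delta$, the estimator of Section 3 satisfies, simultaneously for all $t\ge1$,*

$$
|\widehat\Delta_t-\Delta_t|\le\|\boldsymbol x_t\|_{A_{t-1}^{-1}}
\left(\sqrt{2\ln\frac{|A_{t-1}|^{1/2}}{\lambda^{d/2}\delta}}
+\|\boldsymbol u\|\left(\sqrt\lambda+\frac{2p\widetilde N_{t-1}}{\sqrt{\lambda_{\min}(A_{t-1})+\lambda}}\right)\right).
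\tag{8}
$$

For $\lambda\ge1$ we may drop the factor $\lambda^{d/2}$. Then (8) gives (2) with $\alpha=1/2$ and with 2 in place of 8. Since $\sqrt8=2\sqrt2$, it also gives (2) with the printed value $\alpha=1$, still for $\lambda\ge1$, at every time when

$$
\frac{2p\|\boldsymbol u\|\widetilde N_{t-1}}{\sqrt{\lambda_{\min}(A_{t-1})+\lambda}}\le\sqrt{2\ln\frac{|A_{t-1}|^{1/2}}{\delta}} .
$$

Inequality (5) is stronger than the corresponding step of the method of mixtures, which has $-\ln(1-h_t)$ in place of $h_t$. It cannot follow from sub-Gaussianity alone, since a standard Gaussian residual would give $\mathbb E[e^{Q_1/2}\mid\mathcal F_0]=(1-h_1)^{-1/2}>e^{h_1/2}$ whenever $\boldsymbol z_1\ne0$.

## 5 A Counterexample to the Printed Bound

Take $d=1$, $\lambda=1$, $u=1$, $0<p<1/2$, and $x_t=1\in\widetilde\Omega$ for all $t$. Let the weak labels be independent with mean $1-2p$, and let the learner train on the weak label in every round. Then $A_{t-1}=t$ and $\widetilde N_{t-1}=t-1$. By the strong law of large numbers,

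$$
|\widehat\Delta_t-\Delta_t|=\Big|\frac1t\sum_{i<t}Y_i-1\Big|\longrightarrow2p>0
\qquad\text{almost surely.}
$$

The right-hand side of (2), on the other hand, equals

$$
\frac1{\sqrt t}\left(\sqrt{8\ln\frac{\sqrt t}{\delta}}+1+\frac{2p(t-1)}{(t+1)^\alpha}\right),
$$

which tends to zero for every $\alpha>1/2$. This proves the following.

**Proposition 2.** *In this example, for every $\alpha>1/2$ and $0<\delta<1$, the probability that (2) holds at time $t$ tends to zero as $t\to\infty$.*

Reading $\widetilde N_t$ with $1-W_t$ in place of $W_t$ does not help, since that count is zero here. The right-hand side of (8) tends to exactly $2p$ in the same example, so neither the exponent nor the coefficient $2p$ in its bias term can be improved.

The determinant also needs normalizing when $\lambda<1$. At $t=1$ the logarithm in (2) is $\ln(\lambda^{d/2}/\delta)$, so its square root is undefined whenever $\lambda^{d/2}<\delta$.

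## 6 Conclusion

We showed that the concentration inequality of [9] fails as printed, and we proved its corrected form uniformly in time and with a smaller noise constant. Because the labels are binary, the self-normalized bound behind it reduces to the computation (5). The correction matters for a regret analysis. When a constant fraction of the training labels is perturbed, the error in the margin need not vanish, even if the smallest eigenvalue of the design grows linearly.
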